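# Online Algorithms for Cost-Balanced Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost-balanced $k$-means and $k$-median objectives minimize the cost of the most expensive cluster. They model a budget on each cluster. We ask how well such a budget can be respected when points arrive one at a time and must be assigned to clusters irrevocably. The algorithm is given $k$ and a budget $T$ that some $k$-clustering of the whole input meets.

We give a deterministic polynomial-time online algorithm that uses at most $k$ clusters, each of cost $O(k\log^2 k)\,T$. It works in every metric space and for every fixed power $p\ge 1$ of the distance. The best bound implied by earlier work was exponential in $k$. We also show that every deterministic algorithm can be forced to pay $\Omega(k\log k)\,T$, even on the line. With $(1+\varepsilon)k$ clusters the lower bound is $\Omega(\varepsilon^{-1}\log(1/\varepsilon))\,T$, so the $O(1/\varepsilon)$ bi-criteria guarantee of Deshpande, Louis, Patel and Singh has no deterministic online counterpart.

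## 1 Introduction

In many uses of clustering, each cluster is handled by one server or facility with a limited budget. Deshpande, Louis, Patel and Singh [DLPS] study the following objective for this setting.

**Definition 1.1.** Fix $p\ge1$ and a metric space $(\mathcal M,d)$. The cost of a finite multiset $O\subseteq\mathcal M$ is $\inf_{c\in\mathcal M}\sum_{x\in O}d(x,c)^p$. The *cost-balanced cost* of a clustering is the largest cost of any of its clusters.

The case $p=1$ is cost-balanced $k$-median, and $p=2$ in Euclidean space is cost-balanced $k$-means. We do not take $p$-th roots.

With the centers fixed, [DLPS] treat the assignment of points as a scheduling problem. Jobs usually have to be scheduled as they arrive, which suggests the following question.

**Problem 1.2 (Online cost-balanced clustering).** An algorithm is given $k\ge2$ and $T>0$. Points $x_1,\dots,x_n$, not necessarily distinct, arrive one by one. Each must be put into one of $k$ clusters at once and for good. The input is *valid*, meaning that it has a partition $O_1^*,\dots,O_k^*$ with centers $c_1,\dots,c_k\in\mathcal M$ such that $\sum_{x\in O_l^*}d(x,c_l)^p\le T$ for all $l$. How small can the cost-balanced cost be kept?

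Only membership is irrevocable. The center of a cluster is determined by its final contents, as a mean is. Some information such as $T$ is necessary, since without it three points already rule out any bounded ratio [LSS16, MNP23].

### 1.1 Our Results

We answer the question up to one logarithmic factor.

**Theorem 1.3.** *For every fixed $p\ge1$ there is a deterministic polynomial-time online algorithm which, on every valid input in any metric space, uses at most $k$ clusters, each of cost $O(k\log^2k)\,T$. This cost is attained with a center belonging to the cluster.*

**Theorem 1.4.** *Let $q\ge0$ be an integer with $m=\lfloor k/(q+1)\rfloor\ge2$. If a deterministic online algorithm uses at most $k+q$ clusters, each of cost at most $\theta T$, on every valid input in $\mathbb R$, then $\theta\ge2^{-p-4}\,m\ln m$.*

Taking $q=0$ shows that the optimal deterministic ratio lies between $\Omega(k\log k)$ and $O(k\log^2k)$. We do not close this gap. Taking $q=\lfloor\varepsilon k\rfloor$ gives the following corollary.

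**Corollary 1.5.** *For $1/k\le\varepsilon\le1/4$, every deterministic online algorithm with $(1+\varepsilon)k$ clusters has ratio $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$.*

Offline, ratio $O(1/\varepsilon)$ is attainable in polynomial time [DLPS]. Randomization cannot improve Theorem 1.3 by more than logarithmic factors.

**Proposition 1.6.** *For every randomized online algorithm with $k$ clusters, there is a valid input in $\mathbb R$ on which, with probability at least $1/2$, some cluster costs more than $4^{-p}kT$.*

**Organization.** Section 2 gives the algorithm and derives Theorem 1.3 from three structural theorems, which are proved in Appendices A, B and C. Section 3 proves the lower bounds.

### 1.2 Related Work

**Online Clustering with Fixed Labels.** The closest work is by Moseley, Newman and Pruhs [MNP23], who introduced this model for the ordinary $k$-median objective. Given a bound $B$ on the optimal total cost, they achieve total cost $O(k^53^k)B$, and they prove a lower bound of $\Omega(k)B$. Setting $B=kT$ gives ratio $O(k^63^k)$ for Problem 1.2 with $p=1$. Even an algorithm matching their lower bound would give only $O(k^2)$ through this reduction.

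We borrow three ideas from [MNP23]. Well-separated dense locations certify the number of labels, a label may pass to a denser location, and distant points punish a superfluous label.

Other online models allow extra centers [Mey01, LSS16], merging of clusters [Fot06], or changes of centers or labels [FLNS21, CFH+25].

**Cost-Balanced Problems.** The offline problem is also known as min-max star cover and minimum-load $k$-facility location. There are bi-criteria algorithms [EGK+03, AHL06, GG19, DLPS], an approximation scheme on the line [ABF+18], and algorithms parameterized by $k$ [DLPS, BFG+21]. We know of no earlier study of the online version.

**Makespan Scheduling.** If the centers were known in advance, online scheduling on unrelated machines would give ratio $O(\log k)$ [AAF+97]. We round fractional assignments with a standard exponential potential, as in [Rag88, AAF+97].

### 1.3 Proof Overview

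For a sum objective, a dense location that is expensive to serve from elsewhere must have its own center. Here this is false, because its points can be shared among many clusters that each pay $T$. Whether a location deserves a label thus depends on how many centers surround it, including centers revealed later.

Our algorithm keeps one *site* for each label. A point with enough sites around it is shared among them. Any other point becomes a site. A new site takes the label of a sparser old site if the old one can reach it, and a site's reach grows with the number of sites around it. Among such donors we minimize the distance divided by the *square root* of the donor's radius.

This rule keeps the $j$-th nearest neighbor of every site at distance at least $\lambda j^{1/p}$ times its radius, for a parameter $\lambda$ (Theorem 2.3). The ability of the neighbors to absorb the site is then bounded by a harmonic sum, which limits the number of labels to $k$ (Theorem 2.4). Finally, a label travels far only after many sites have gathered around it, and the sizes of these gatherings sum to $O(k)$ (Theorem 2.5). The lower bound exploits the same harmonic sum.

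**Notations.** We scale distances so that $T=1$. We fix a partition as in Problem 1.2 and call its centers *optimal centers*. For $x\in O_l^*$, put $c(x)=c_l$ and $\delta(x)=d(x,c_l)$. A *location* is any element of $\mathcal M$, and $B(y,D)$ is a closed ball. Constants in $O(\cdot)$ depend only on $p$. We set
$$H=1+\ln k,\quad \lambda=64H^{1/p},\quad \lambda_1=2^{11}\lambda,\quad \lambda_2=2^{28}\lambda,\quad \lambda_3=2^{63}\lambda,\quad I=AH,$$
where $A\ge1$ is a constant fixed in Lemma B.2. We have not optimized constants.

## 2 $O(k\log^2k)$-Approximation for Online Cost-Balanced Clustering

We measure density by a variant of the radius of Mettu and Plaxton [MP03].

**Definition 2.1.** Let $\rho(x_t)$ be the least $r>0$ with $r^p\,|\{i\le t: d(x_i,x_t)\le r\}|\ge1$. Thus $\rho(x_t)\le1$. A point $x$ has *scale* $s\in\mathbb Z$ if $2^s<\rho(x)\le2^{s+1}$. It is *near* a location $c$ if $d(x,c)\le\rho(x)/4$.

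Some input points are opened as *sites* when they arrive. A site may later be closed, and is never reopened. Each label in use is held by exactly one open site. Every arriving point $x$ is divided into fractions $f_a(x)$ among open sites $a$. The *mass* and *radius* of a site are
$$m_a=\sum_{x\text{ so far}}f_a(x),\qquad r_a=\min\{\rho(a),(I/m_a)^{1/p}\}.$$
So $r_a$ never increases, and $m_a\le I/r_a^p$.

"Time $t$" refers to the state after $x_t$ has been handled. Let $\nu_t(y,D)$ be the number of open sites in $B(y,D)$ at time $t$. We omit $t$ when it is clear. For $u>0$, define
$$J(y,u)=\max\{j\in\mathbb Z_{\ge0}:\ \nu(y,uj^{1/p})\ge j\}.$$
For an open site $a$, put $N_a=J(a,\lambda_1r_a)\ge1$. Its *reach* is $D_a=\lambda_1r_aN_a^{1/p}$. The next fact follows by trying $j=\nu(y,D)$ in the definition of $J$.

**Fact 2.2.** *If $\nu(y,D)\ge(D/u)^p$, then $J(y,u)\ge\nu(y,D)$, and so $uJ(y,u)^{1/p}\ge D$. In particular, $\nu(y,D)\le\max\{J(y,u),(D/u)^p\}$ always holds.*

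> **Algorithm 1: Update-Sites**
>
> **Input:** A new point $x$. **Output:** Fractions $f_a(x)$ summing to $1$.
>
> 1. Let $j=J(x,\lambda_2\rho(x))$. Set $j(x)=\max\{j,1\}$ and $R(x)=\lambda_2\rho(x)j(x)^{1/p}$.
> 2. If $j\ge1$, then exactly $j$ open sites lie in $B(x,R(x))$. Divide $x$ equally among the $\lceil j/2\rceil$ most recently opened of them.
> 3. If $j=0$, call an open site $a$ a *donor* if $r_a\ge16\rho(x)$ and $d(a,x)\le D_a$.
>    - If there is a donor, close one that minimizes $d(a,x)/\sqrt{r_a}$ and take its label. Otherwise take an unused label.
>    - Open $x$ as a site with this label, and set $f_x(x)=1$.

Three properties are immediate. If $f_a(x)>0$, then
$$d(x,a)\le R(x),\qquad f_a(x)\le 2/j(x)=2\big(\lambda_2\rho(x)/R(x)\big)^p. \tag{1}$$
Just before a site $a$ is opened, Fact 2.2 gives
$$\nu(a,D)\le\big(D/(\lambda_2\rho(a))\big)^p\quad\text{for all }D>0. \tag{2}$$
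If $b$ takes the label of $a$, then
$$r_b\le\rho(b)\le r_a/16. \tag{3}$$

The main algorithm rounds the fractions. The rounding has no effect on the sites. Let $w_a(x)=d(x,a)^p$ if $d(x,a)>\lambda_3\rho(x)$, and $w_a(x)=0$ otherwise.

> **Algorithm 2: Online Cost-Balanced Clustering**
>
> For each label $\ell\in[k]$ keep counters $n_\ell,\bar n_\ell,W_\ell,\bar W_\ell$, initially $0$. Let
> $$\Phi=\sum_{\ell=1}^k\Big(e^{\,n_\ell-2\bar n_\ell}+e^{(W_\ell-2\bar W_\ell)/(k\lambda_2^p)}\Big).$$
> When $x$ arrives:
>
> 1. Call Update-Sites$(x)$.
> 2. For each site $a$ with $f_a(x)>0$, holding label $\ell$, add $f_a(x)$ to $\bar n_\ell$ and $f_a(x)w_a(x)$ to $\bar W_\ell$.
> 3. Choose one such site $a$, with label $\ell$, and add $1$ to $n_\ell$ and $w_a(x)$ to $W_\ell$. Make the choice that minimizes the resulting $\Phi$.
> 4. Put $x$ in cluster $\ell$. We say that $x$ is *assigned through* $a$.

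The analysis rests on three theorems about Algorithm 1.

**Theorem 2.3.** *At all times, for every open site $a$ and every $D>0$, at most $(D/(\lambda r_a))^p$ other open sites lie in $B(a,D)$.*

**Theorem 2.4.** *On a valid input, at most $k$ sites are open at any time.*

**Theorem 2.5.** *On a valid input, let $a_1,\dots,a_h=z$ be the successive holders of a label, with final radii $r_1,\dots,r_h$. Call $a_i$ remote if $d(a_i,z)>2^{32}\lambda r_i$. Then*
$$\sum_{a_i\text{ remote}}\big(d(a_i,z)/r_i\big)^p=O(k\lambda^p).$$

We record one consequence of Theorem 2.3. Suppose $f_a(x)>0$ and $j(x)\ge2$. When $x$ arrives, at least $j(x)/2$ other open sites lie within $2R(x)$ of $a$. Hence, from then on,
$$r_a\le2^{30}\rho(x). \tag{4}$$

**Lemma 2.6.** *If a set of input points has diameter at most $r>0$ and all its points have $\rho>r$, then it has fewer than $r^{-p}$ points. In particular, fewer than $2^{-sp}$ points of scale $s$ are near any one location.*

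*Proof.* Apply Definition 2.1 to the last point of the set to arrive. Points of scale $s$ near one location have diameter at most $2^s$. □

**Lemma 2.7.** *For every location $z$ and every $L\ge1$,*
$$\sum_{x:\ d(x,z)\le L\rho(x)}d(x,z)^p=O(kL^p).$$

*Proof.* Consider the terms from one cluster $O_l^*$, and let $D=d(c_l,z)$. If $\delta(x)\ge D/(8L)$, then $d(x,z)\le9L\delta(x)$, so these terms total at most $(9L)^p$. The other points satisfy $D/2<d(x,z)<2D$, and hence $\rho(x)>D/(2L)$. Their diameter is at most $D/(4L)$. By Lemma 2.6 they total at most $(8L)^p$. □

**Lemma 2.8.** *At all times, $n_\ell\le2\bar n_\ell+H$ and $W_\ell\le2\bar W_\ell+k\lambda_2^pH$.*

*Proof.* By (1) and Theorem 2.4, $w_a(x)\le k\lambda_2^p$ whenever $f_a(x)>0$. Suppose $a$ were chosen with probability $f_a(x)$. In expectation, each term of $\Phi$ would be multiplied by $e^{-2fu}(1+f(e^u-1))$ for some $f,u\in[0,1]$. This is at most $1$, because $e^u-1\le2u$. So the best choice does not increase $\Phi$, and $\Phi\le2k\le e^H$ throughout. □

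*Proof of Theorem 1.3.* By Theorem 2.4, at most $k$ labels are used. Fix a label $\ell$ and use the notation of Theorem 2.5. The point $z$ belongs to cluster $\ell$, and we take it as the center. Since $I\lambda^p=O(H^2)$, it suffices to bound the cost by $O(kI\lambda^p)$.

We first show that $\bar W_\ell=O(kI\lambda^p)$. Consider the pairs $(x,a_i)$ with $f_{a_i}(x)w_{a_i}(x)>0$. Each $x$ occurs in at most one pair, and $j(x)\ge2$ because $\lambda_3>\lambda_2$.

- Suppose $d(a_i,z)\le d(x,a_i)/2$. Then $d(x,a_i)\le2d(x,z)$ and $d(x,z)\le2R(x)$. Among these pairs, those with $2^g\le j(x)<2^{g+1}$ have $f_{a_i}(x)\le2^{1-g}$. They contribute $O(k\lambda^p)$, by Lemma 2.7 with $L=2\lambda_22^{(g+1)/p}$. There are $O(H)$ values of $g$.
- Otherwise $d(a_i,z)>2^{62}\lambda\rho(x)$, so $a_i$ is remote by (4). These pairs contribute at most $\sum_{\text{remote}}m_{a_i}(2d(a_i,z))^p$. This is $O(kI\lambda^p)$ by Theorem 2.5.

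Lemma 2.8 now gives $W_\ell=O(kI\lambda^p)$. With (3) and $r_i\le1$, it also gives
$$\#\{x\text{ assigned through one of }a_1,\dots,a_i\}\le2\sum_{i'\le i}I/r_{i'}^p+H=O(I/r_i^p). \tag{5}$$
Now let $x$ be assigned through $a_i$.

**Case 1:** $d(x,z)\le2d(x,a_i)$. The points with $w_{a_i}(x)>0$ cost at most $2^pW_\ell$ in total. The others have $d(x,z)\le2\lambda_3\rho(x)$, and cost $O(k\lambda^p)$ by Lemma 2.7.

In the remaining cases, the triangle inequality gives $d(x,z)<2d(a_i,z)$.

**Case 2:** $a_i$ is remote. These points cost $O(kI\lambda^p)$, by (5) and Theorem 2.5.

**Case 3:** $a_i$ is not remote, so $d(x,z)\le2^{33}\lambda r_i$. Consider one cluster $O_l^*$, and let $D=d(c_l,z)$. Its points with $\delta(x)\ge D/2$ cost at most $3^p$ in total. Its other points have $D/2<d(x,z)<2D$, so they are assigned through sites with $r_i\ge2^{-34}D/\lambda$. By (5) there are $O(I\lambda^p/D^p)$ of them. Each of the $k$ optimal clusters therefore contributes $O(I\lambda^p)$.

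**Run-time Analysis:** Sorting distances gives $\rho(x)$ in $O(n\log n)$ real operations, and $j(x)$ and all reaches in $O(k^2\log k)$. The total is $O(n^2\log n+nk^2\log k)$ operations and distance evaluations. □

## 3 Lower Bound

*Proof of Theorem 1.4.* Suppose $0<\theta<2^{-p-4}m\ln m$. Call a group of points *wasteful* if, for some $\kappa\le m$, it can be split into $\kappa$ parts of cost at most $1$ but meets more than $\kappa$ of the algorithm's clusters.

We will generate a wasteful group on at most $m$ locations. This suffices. Generate $q+1$ such groups, and then $k-\sum\kappa$ single points, with all groups and single points more than $2\theta^{1/p}$ apart. The input is valid throughout, and no cluster can meet two of these pieces. So the algorithm needs at least $k+q+1$ clusters.

We stop generating a group as soon as it is wasteful. Suppose this never happens. In particular, the group never meets more clusters than it has locations. Let
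$$L=\lfloor m/2\rfloor,\qquad u=\frac12\sum_{j=1}^L\frac1j\ge\frac14\ln m.$$
Begin with $L$ copies of one point. They lie in a single cluster $C$.

We proceed in rounds. At the start of a round, every location has the same number $W\ge L$ of points, and $C$ contains at least half of the points at the rightmost location $a$. Let
$$y_j=a+(ju/W)^{1/p}\qquad(1\le j\le L).$$
Let $g$ be the least distance among the existing locations and the $y_j$. In this round, a cluster *owns* a location if it has more than $\theta(2/g)^p$ points there. From then on, its best center is at distance less than $g/2$ from that location. Hence a cluster owns at most one location.

Choose an integer $W'>\max\{W,2m\theta(2/g)^p\}$. Any location with $W'$ points has an owner. The round has three steps.

1. Fill every existing location other than $a$ up to $W'$ points. If there are such locations, then $C$ owned $a$ in the previous round. Its center is therefore closer to $a$ than to any of them, and it owns none of them.

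2. Present $W'$ copies of $y_1$, then of $y_2$, and so on, until $C$ owns the current location $y_j$. This happens for some $j\le L$. Otherwise $C$ and the owners are as many as the locations. But $y_j$ can serve $\lfloor W/(ju)\rfloor$ points from $a$ at cost at most $1$, and $\sum_{j\le L}\lfloor W/(ju)\rfloor\ge2W-L\ge W$. So $a$ would need no part of its own, and the group would be wasteful.

3. Fill $a$ up to $W'$ points. Now every location has an owner, which is unique because there are no more clusters than locations. Thus $C$ has at least $W'-m\theta(2/g)^p\ge W'/2$ points at $y_j$, as the next round requires.

The final center of $C$ is within $g/2$ of $y_j$, and so at least $(y_j-a)/2$ away from $a$. The points of $C$ at $a$ therefore cost at least $2^{-p-1}ju$.

We start a new round as long as there are at most $m-L$ locations. Then there are never more than $m$, and the values of $j$ over all rounds sum to at least $m-L\ge m/2$. So $C$ costs at least $2^{-p-2}mu>\theta$, a contradiction. □

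*Proof of Proposition 1.6.* Present $k$ copies of $0$. If the algorithm splits them with probability at least $1/2$, continue with $k-1$ points that are very far from $0$ and from each other. Whenever the copies were split, two distant points must share a cluster.

Otherwise continue with very large piles at $k$ distinct locations in $[1/2,1]$. This is valid, since each pile can take one copy of $0$. If all costs are at most $4^{-p}k$, then each pile has its own owner, as above. So all $k$ centers exceed $1/4$. A cluster containing all the zeros would then cost more than $4^{-p}k$. □

## A Keeping the Sites Sparse

*Proof of Theorem 2.3.* We use induction on the time $t$. Fix a site $a$ open at time $t$, with radius $r$ at that time, and fix $D>0$. Put $Q=(D/(\lambda r))^p$ and $Q'=(512D/(\lambda_1r))^p\le Q/4$.

Let $t_0\le t$ be the earliest time at which $a$ is open and $\nu_\tau(a,512D)\ge Q'$ for all $t_0\le\tau<t$. We claim that
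$$\text{at time }t_0\text{, at most }Q'\text{ other open sites lie in }B(a,512D). \tag{6}$$
If $a$ was opened at time $t_0$, this follows from (2). Otherwise $\nu_{t_0-1}(a,512D)<Q'$, this count includes $a$, and one step opens at most one site. If $t_0=t$ we are done, so assume $t_0<t$.

By Fact 2.2, $D_a\ge512D$ throughout $[t_0,t)$. Consider a site $y\in B(a,512D)$ opened during $(t_0,t]$ with $\rho(y)\le r/16$. Then $a$ was a donor for $y$, but was not chosen. So $y$ took its label from a site $b$ with $d(b,y)\le d(a,y)\sqrt{r_b/r}$, and
$$d(a,b)\le d(a,y)\big(1+\sqrt{r_b/r}\big). \tag{7}$$

Take any site other than $a$ that is open in $B(a,D)$ at time $t$. Follow its label backwards: while the current site was opened after $t_0$ and has $\rho\le r/16$, pass to the previous holder. By (3) and (7), every site from which we step back lies within $D\prod_{i\ge1}(1+4^{-i})\le2D$ of $a$. Hence the previous holder exists and (7) keeps applying.

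Call the site $o$ at which we stop the *origin*, and let $r_o$ be its last radius up to time $t$. Different starting sites have different origins. The *class* of $o$ is the least $i\ge0$ with $r_o\le4^ir$. By (7), an origin of class $i$ and all later holders of its label, up to time $t$, lie within $2^{i+2}D$ of $a$. We count origins in three cases.

**Case 1:** $o$ is open at time $t_0$ and $i\le7$. By (6) there are at most $Q/4$ such origins.

**Case 2:** $o$ is open at time $t_0$ and $i\ge8$. Fix one such origin of class $i$. Its radius at time $t_0$ exceeds $4^{i-1}r$. The others of this class, and $a$ itself, lie within $2^{i+3}D$ of it. By the induction hypothesis, the class has at most $2^{(5-i)p}Q$ members. The sum over $i\ge8$ is at most $Q/4$.

**Case 3:** $o$ is opened after $t_0$. Then $\rho(o)>r/16$ and $\rho(o)\ge r_o$, so $\rho(o)\ge4^{i-2}r$. Consider the last such origin of class $i$ to be opened. Just before that step, $a$ and the holders of the other labels of this class were open within $2^{i+3}D$ of it. By (2), the class has at most $(2^{7-i}D/(\lambda_2r))^p$ members. The sum over $i\ge0$ is at most $Q/4$.

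Altogether there are fewer than $Q$ origins. □

## B Bounding the Number of Sites

We first show that a site receives little mass from any one location. This is why Algorithm 1 uses only the younger half of the available sites.

**Lemma B.1.** *For every site $a$ and every location $c$ with $d(a,c)>0$,*
$$\sum_{x\text{ near }c}f_a(x)=O\big(\lambda^p/d(a,c)^p\big).$$

*Proof.* Group the points near $c$ with $f_a(x)>0$ according to the power of two $R$ with $R<R(x)\le2R$. Since $d(a,c)\le2R(x)$, we have $R\ge d(a,c)/4$. Let $x$ be the first point of a group, and let $x'$ be a later one.

By Definition 2.1,
$$\rho(x')\le\rho(x)+d(x,x')\le\rho(x)+\tfrac14\big(\rho(x)+\rho(x')\big),$$
so $\rho(x')\le2\rho(x)$.

Since $a$ received part of $x'$, at least $\lfloor j(x')/2\rfloor$ sites older than $a$ were then open in $B(x',R(x'))$. They were also open when $x$ arrived, and they lie within $3R(x)$ of $x$. By Fact 2.2 there are at most $3^pj(x)$ of them. Hence $j(x')\le3^{p+1}j(x)$. As $R(x')>R(x)/2$, this gives $\rho(x')\ge\rho(x)/18$.

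So a group involves $O(1)$ scales, and Lemma 2.6 gives $\sum\rho(x)^p=O(1)$ over the group. By (1) its total fraction is $O(\lambda^p/R^p)$. Summing over $R$ proves the lemma. □

A *snapshot* is a site $a$ together with a time at which it is open. For a snapshot, $r_a$ and $m_a$ take their values at that time, and $f_a$ is restricted to the points that have arrived by then.

A family of snapshots is *separated* if $d(a,b)\ge\lambda\max\{r_a,r_b\}/4$ for any two members. A snapshot is *covered* if some optimal center is at distance less than $\lambda r_a/8$ from it. One center covers at most one member of a separated family.

**Lemma B.2.** *The following holds if $A$ is large enough. Let $U$ be a separated family of uncovered snapshots, and suppose $j(x)\le k$ for all points up to the time of the last snapshot. Let $P$ be a set of optimal centers such that*
$$\sum_{c\in P}\big(\lambda r_a/d(a,c)\big)^p\le2^pH\qquad\text{for all }a\in U. \tag{8}$$
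*Then $|U|\le k-|P|$.*

*Proof.* Let $E$ be the set of the other $k-|P|$ optimal centers. We give each $a\in U$ a probability measure $\mu_a$ on the input points, and discard at most half of it. We then show that the remaining measures total at most $|E|/2$, which proves the lemma. Hidden constants in this proof do not depend on $A$.

**Case 1:** $r_a=\rho(a)$. Let $\mu_a$ be uniform on the input points in $B(a,r_a)$, so that $\mu_a(x)\le r_a^p$. By separation these balls are disjoint. Since $a$ is uncovered, each point $x$ in its ball satisfies
$$\delta(x)\ge d(a,c(x))/2\ge\lambda r_a/16.$$
Thus the optimal cluster with center $c$ has at most $(2/d(a,c))^p$ points in the ball.

Discard the points with $c(x)\in P$. By (8), their measure is at most $4^pH/\lambda^p\le1/2$. Over all snapshots of this case, the remaining measure is at most
$$\sum_{x:\ c(x)\in E}\big(16\delta(x)/\lambda\big)^p\le|E|/4.$$

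**Case 2:** $r_a<\rho(a)$, so that $m_a=I/r_a^p$. Let $\mu_a(x)=f_a(x)r_a^p/I$. Whenever $f_a(x)>0$, we have
$$r_a=O\big(\rho(x)+\delta(x)\big). \tag{9}$$
For $j(x)\ge2$ this is (4). For $j(x)=1$ it follows from $\lambda r_a/8\le d(a,c(x))\le\lambda_2\rho(x)+\delta(x)$.

Call $x$ *outer* if $\delta(x)>\rho(x)/8$, and *inner* otherwise. Let $G_s$ be the graph joining optimal centers at distance at most $2^s/(8k)$. The *component of* an inner point $x$ of scale $s$ is the component of $G_s$ containing $c(x)$. It has diameter at most $2^s/8$, so $x$ is near every center in it.

Put $\Gamma=8\lambda_2k$. A component of $G_s$ is *isolated* if no optimal center outside it is within $\Gamma2^s$ of it. We discard three kinds of points.

(a) *Outer points with $c(x)\in P$.* By (1) and the triangle inequality, $f_a(x)\,d(a,c(x))^p=O(\lambda^p\delta(x)^p)$. So each $c\in P$ accounts for mass $O(\lambda^p/d(a,c)^p)$.

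(b) *Inner points whose component meets $P$.* Each is near some $c\in P$. By Lemma B.1, each $c\in P$ again accounts for mass $O(\lambda^p/d(a,c)^p)$.

(c) *Inner points whose component is isolated.* If such a point has scale $s$ and $f_a(x)>0$, then $d(a,c(x))\le\Gamma2^s/2$ by (1). So all such points of scale $s$ have the same component, and there are fewer than $2^{-sp}$ of them. By (9), only scales with $2^s=\Omega(r_a)$ occur. Their total mass is $O(r_a^{-p})$.

By (8), the discarded mass is $O(H/r_a^p)$. Its $\mu_a$-measure is $O(1/A)$, which is at most $1/2$ for large $A$.

We now bound what remains, using (9) and $\sum_{a\in U}f_a(x)\le1$. A remaining outer point has $c(x)\in E$ and total measure $O(\delta(x)^p/I)$. These points contribute $O(|E|/I)$.

A remaining inner point has total measure $O(\rho(x)^p/I)$. By Lemma 2.6, each pair of a scale and a component contributes $O(1/I)$. The components that occur avoid $P$ and are not isolated, and we count them as follows.

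Let $e_s\le|E|$ be the number of components of $G_s$ that avoid $P$. It is nonincreasing in $s$. Let $g=\lceil\log_2(8k\Gamma)\rceil=O(H)$. Every non-isolated component of $G_s$ has merged with another one in $G_{s+g}$. Hence at most $2(e_s-e_{s+g})$ non-isolated components of $G_s$ avoid $P$. Summing over $s$ gives at most $2g|E|$ pairs.

The remaining measure in Case 2 is therefore $O(|E|/A)$, which is at most $|E|/4$ for large $A$. □

*Proof of Theorem 2.4.* Consider the first time at which $k+1$ sites are open. So far $j(x)\le k$ for every point. By Theorem 2.3 the open sites are separated. Let $U$ consist of the uncovered ones, and let $P$ contain one covering center $c_b$ for each covered site $b$.

For $a\in U$ we have $d(a,c_b)\ge d(a,b)/2$. By Theorem 2.3, the $i$-th nearest other site to $a$ is at distance at least $\lambda r_ai^{1/p}$. So the sum in (8) is at most $2^p\sum_{i\le k}1/i\le2^pH$. Lemma B.2 gives $k+1=|U|+|P|\le k$, a contradiction. □

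Taking $P=\emptyset$ in Lemma B.2, and adding the at most $k$ covered members, gives the following corollary.

**Corollary B.3.** *Every separated family of snapshots has at most $2k$ members.*

## C Bounding the Travel of a Label

Fix a location $z$. At each time, ignore one open site nearest to $z$. Let $M_s$ be the maximum, over all times, of the number of remaining open sites $a$ with $2^s\le d(a,z)<2^{s+1}$.

**Lemma C.1.** $\sum_sM_s\le4k$.

*Proof.* For each $s$, take snapshots attaining $M_s$. Comparing each with the site ignored at its time, Theorem 2.3 gives $\lambda r_a\le2d(a,z)$.

Snapshots with the same $s$ are separated by Theorem 2.3. If $a$ has index $s$ and $b$ has index at most $s-2$, then
$$d(a,b)\ge d(a,z)/2\ge\lambda\max\{r_a,r_b\}/4.$$
Apply Corollary B.3 to the even and odd indices separately. □

For $R>0$, define
$$\Psi(R)=1+\sum_{s:\ 2^{s+1}>R}M_s\,(R/2^s)^p.$$
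At all times and for all $R'\ge R$,
$$\nu(z,R')\le\nu(z,R)+\Psi(R)\,(R'/R)^p. \tag{10}$$
The next lemma says that a crowd of labels cannot disperse unless $\Psi$ is large.

**Lemma C.2.** *For $t\le t'$ and $R>0$, we have $\nu_t(z,R)\le\nu_{t'}(z,2^{15}R)+2^{17p}\Psi(R)$.*

*Proof.* Let $M$ be the maximum of $\nu(z,R)$ over $[t,t']$, attained at time $\tau$. We may assume $M>2^{17p}\Psi(R)$. By Theorem 2.3, each of the $M$ sites open in $B(z,R)$ at time $\tau$ satisfies
$$\lambda_1r_a\le2^{13}R\,M^{-1/p}. \tag{11}$$

We claim that, during $[t,t']$, any open site $a\in B(z,2^{15}R)$ satisfying (11) has $N_a\le2M$. Suppose not. Then $B(a,D_a)$ is contained in $B(z,2^{16}R(N_a/M)^{1/p})$. So (10) gives $N_a\le M+2^{-p}N_a$, which contradicts $N_a>2M$.

Follow one of the $M$ labels from time $\tau$ to time $t'$. By the claim, (3) and induction, its $i$-th transfer has length at most $2^{14}R\cdot16^{1-i}$, and the label stays in $B(z,2^{15}R)$. Hence $\nu_{t'}(z,2^{15}R)\ge M$. □

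*Proof of Theorem 2.5.* For $i<h$, let $N_i$ and $D_i=\lambda_1r_iN_i^{1/p}$ be the values for $a_i$ just before it is closed. Then $d(a_i,a_{i+1})\le D_i$.

Call $i<h$ *dominant* if $D_l\le4^{i-l}D_i$ for all $i\le l<h$. In that case $d(a_i,z)\le2D_i$. Call $i$ *major* if it is dominant and $N_i>2^{20p}$. We first prove that
$$S:=\sum_{i\text{ major}}N_i=O(k). \tag{12}$$

Let $i<i'$ be consecutive major indices. Let $t$ be the time just before $a_i$ is closed, and let $t'>t$ be the time at which $a_{i'}$ is opened. Then
$$N_i\le\nu_t(z,3D_i)\le\nu_t(z,D_{i'})+1+\sum_{s:\ D_{i'}/2<2^s\le3D_i}M_s.$$
By (2) and $\rho(a_{i'})\ge r_{i'}$,
$$\nu_{t'}(z,2^{15}D_{i'})\le\nu_{t'}(a_{i'},2^{16}D_{i'})\le1+\big(2^{16}\lambda_1/\lambda_2\big)^pN_{i'}\le1+N_{i'}/2.$$
Combine these bounds using Lemma C.2 with $R=D_{i'}$. Since $2+2^{17p}\le N_i/4$, we obtain
$$\frac34N_i\le\frac12N_{i'}+2^{17p}\big(\Psi(D_{i'})-1\big)+\sum_{s:\ D_{i'}/2<2^s\le3D_i}M_s.$$

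Along the major indices, $D_i$ drops by a factor of at least $4$ at each step. So when we sum this inequality over consecutive pairs, each $M_s$ receives total coefficient $O(1)$. The last major index has $N_i\le k$. Lemma C.1 now gives $\frac34S\le\frac12S+O(k)$, which proves (12).

For any $i<h$, let $\varphi=\varphi(i)$ maximize $4^lD_l$ over $i\le l<h$. Then $\varphi$ is dominant, and by (3),
$$d(a_i,z)\le\sum_{i\le l<h}D_l\le2\cdot4^{\varphi-i}D_\varphi\le2\cdot4^{i-\varphi}\lambda_1r_iN_\varphi^{1/p}.$$
If $a_i$ is remote, this forces $N_\varphi>2^{20p}$, so $\varphi$ is major. Therefore, by (12),
$$\sum_{a_i\text{ remote}}\big(d(a_i,z)/r_i\big)^p\le(2\lambda_1)^p\sum_{\varphi\text{ major}}N_\varphi\sum_{i\le\varphi}4^{i-\varphi}=O(k\lambda^p).\qquad\square$$

## References

[AAF+97] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, *On-line routing of virtual circuits with applications to load balancing and machine scheduling*, J. ACM **44** (1997).

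[ABF+18] S. Ahmadian, B. Behsaz, Z. Friggstad, A. Jorati, M. R. Salavatipour, and C. Swamy, *Approximation algorithms for minimum-load k-facility location*, ACM Trans. Algorithms **14** (2018).

[AHL06] E. M. Arkin, R. Hassin, and A. Levin, *Approximations for minimum and min-max vehicle routing problems*, J. Algorithms **59** (2006).

[BFG+21] S. Bandyapadhyay, F. V. Fomin, P. A. Golovach, N. Purohit, and K. Simonov, *FPT approximation for fair minimum-load clustering*, arXiv:2107.09481.

[CFH+25] D. Chakraborty, H. Fichtenberger, B. Haeupler, S. Lattanzi, A. Norouzi-Fard, and O. Svensson, *Clustering with label consistency*, arXiv:2512.19654.

[DLPS] A. Deshpande, A. Louis, D. Patel, and A. V. Singh, *Approximation algorithms for cost-balanced clustering*, manuscript.

[EGK+03] G. Even, N. Garg, J. Könemann, R. Ravi, and A. Sinha, *Covering graphs using trees and stars*, APPROX 2003.

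[FLNS21] H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson, *Consistent k-clustering for general metrics*, SODA 2021.

[Fot06] D. Fotakis, *Incremental algorithms for facility location and k-median*, Theoret. Comput. Sci. **361** (2006).

[GG19] B. Gamlath and V. Grinberg, *Approximating star cover problems*, arXiv:1912.01195.

[LSS16] E. Liberty, R. Sriharsha, and M. Sviridenko, *An algorithm for online k-means clustering*, ALENEX 2016.

[Mey01] A. Meyerson, *Online facility location*, FOCS 2001.

[MNP23] B. Moseley, H. Newman, and K. Pruhs, *Online k-median with consistent clusters*, arXiv:2303.15379.

[MP03] R. R. Mettu and C. G. Plaxton, *The online median problem*, SIAM J. Comput. **32** (2003).

[Rag88] P. Raghavan, *Probabilistic construction of deterministic algorithms: approximating packing integer programs*, J. Comput. System Sci. **37** (1988).
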